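# The Price of Non-Convexity for Monotonic Kernels: Optimal Approximation without Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning with a *monotonic kernel* $f:\mathbb R\to[0,\infty)$ means minimizing $\sum_{i=1}^n w_if(p_i\cdot x+b_i)$ over $x\in\mathbb R^d$. Without regularization this loss has no small coreset in general, and minimizing it may be NP-hard. We show that, for every kernel, one quantity governs how well it can be minimized: the largest factor $J_f(m)$ by which $f$ violates Jensen's inequality on two points, when the larger point has weight at least $1/m$. We give:

- (i) An efficient $O(J_f(d/\log d))$-approximation, obtained by solving a convex program on a weak coreset of size $\mathrm{poly}(d)$. It assumes nothing about the data.
- (ii) A proof that the factor $(1-\varepsilon)J_f(d^{1-\varepsilon})$ is NP-hard, under mild conditions on $f$.
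- (iii) An unconditional trade-off: the best factor that two machines can reach with communication $S$ is $\Theta(J_f(d/\log S))$, with absolute constants.

In particular, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, such a kernel has an efficient constant-factor approximation exactly when it is within a constant factor of a convex function.

## 1 Introduction

Many training objectives are sums of one non-decreasing function, applied to affine functions of the model. The logistic and hinge losses are convex examples. Non-convex ones, such as the sigmoid, leaky ramps and fractional powers, are chosen because they limit the influence of outliers. We would like to know what this choice costs when the data is large or spread over several machines.

**Challenges.** There are two obstacles.

**(i) Information.** If the optimal loss is small, a single input point may determine the quality of a model. The data then resists compression.

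**(ii) Computation.** Even a small summary may define an NP-hard problem, as it does for the sigmoid [7].

### 1.1 Coresets

A coreset is a weighted subset of the input that approximates the loss of every model. Tolochinsky, Jubran and Feldman [1] sought one construction for all monotonic kernels. They proved that none exists when $f(-t)/f(t)\to0$, and obtained positive results by bounding the data and adding a regularizer $\|x\|^2/k$. They left open how to relax the assumptions and handle further functions.

The purpose of such a coreset is to find a good model, so we study that task directly:

> Given an arbitrary monotonic kernel, with no regularization and no assumption on the data, how good a model can be found with little time or little communication?

Our summaries are *weak* coresets. They are built in several rounds, and they determine one good model without approximating the loss of the others.

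### 1.2 Our contribution

**(i)** We give one algorithm for all kernels. For every $m$, it finds an $O(J_f(m))$-approximation using $e^{O(d/m)}$ weak coresets of size $\mathrm{poly}(d,m)$; see Theorem 9. The factor does not depend on $n$, the weights or the norms.

**(ii)** We prove nearly matching NP-hardness, kernel by kernel; see Theorem 5. It rests on a statement about polytopes: it is NP-hard to tell whether a polytope has a Boolean point, or all its points are almost uniform on designated blocks of coordinates; see Theorem 4.

**(iii)** We prove that the trade-off between communication and approximation in (i) is optimal up to absolute constants, for every continuous kernel covered by the impossibility theorem of [1]; see Theorem 6 and Corollary 11.

Convex kernels ($J_f=1$) and the sigmoid ($J_f(m)=m$) are the two extremes, and most of the work concerns the kernels between them. For example, the optimal polynomial-time factor is $d^{1-\theta\pm o(1)}$ for $t_+^\theta$, it is $\Theta(\log d)$ for $t_+/\ln(e+t_+)$, and it is exactly $1/\theta$ for a ramp that continues with slope $\theta$.

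### 1.3 Related Work

**Coresets.** Known coresets for these losses depend on a complexity measure of the data [2, 6] or on the regularization [1, 3, 4]. Alishahi, Munteanu, Omlor and Phillips [5] give essentially optimal dimension-free sampling bounds for regularized losses. These grow polynomially in $k$, and they do not address minimizing a non-convex loss on the sample.

**Approximation.** For counting violated linear constraints, Arora et al. [8] prove hardness within almost-polynomial factors, under quasi-polynomial reductions. Factors of order $d/\log d$ for such counting problems come from sampling in the hope of missing all outliers [9, 10], an idea we also use. Counting ignores the size of a violation, so these results do not determine the answer for other kernels. Minimizing fractional powers is NP-hard [11]. Measures of non-convexity bound the *additive* duality gap of separable problems with few constraints [12]. We know of no earlier classification of the multiplicative factor by kernel.

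**Communication.** We use the model of Kane et al. [13]. Distributed linear programming is treated in [14]. Set disjointness gives lower bounds for general non-convex Lipschitz objectives in [15].

**Techniques.** Our algorithm uses Clarkson's reweighting [16] and the sampling lemma [17]. Our hardness proof combines the Sherali–Adams relaxation [18], tree hashing [19], the PCP theorem and the idea of composition [20], and explicit expanders [22]. Decoding short lists of locally consistent values appears in [21], and lists of code symbols underlie the recent hardness of the closest vector problem [27]. Lemma 12 is related to sparse recovery with expanders [26].

### 1.4 Paper Organization

Section 2 gives definitions. Section 3 states the lower bounds, Section 4 presents the algorithm, and Section 5 applies both. The appendices contain the proofs and the known results that they use.

## 2 Preliminaries

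We write $t_+=\max\{t,0\}$, and $\log$ is to base 2.

**Definition 1 (Problem).** A *kernel* is a continuous non-decreasing function $f:\mathbb R\to[0,\infty)$ that is not identically zero. An input consists of $n$ *points* $(p_i,b_i,w_i)\in\mathbb R^d\times\mathbb R\times(0,\infty)$ and a target $\tau>0$. Its loss is
$$F(x)=\sum_i w_if(p_i\cdot x+b_i).$$
We are promised that $F(x^*)\le\tau$ for some $x^*$. For $\alpha\ge1$, an *$\alpha$-approximation* is a vector $y$ with $F(y)\le\alpha\tau$.

We use a target because the infimum of $F$ need not be attained. An unknown optimum can be handled by trying powers of two.

**Definition 2 (Jensen gap).** For $m\ge1$,
$$J_f(m)=\sup\left\{\frac{f((1-\lambda)a+\lambda b)}{(1-\lambda)f(a)+\lambda f(b)}\ :\ a\le b,\ f(b)>0,\ \tfrac1m\le\lambda\le1\right\}.$$
We call the fraction the *ratio* of $(a,b,\lambda)$, and put $J_f(\infty)=\sup_mJ_f(m)$.

The gap is non-decreasing in $m$, and is unchanged by shifting the argument of $f$ or scaling $f$. On the line, the convex envelope is an infimum over two-point averages. Hence $J_f(\infty)$ is the least factor by which $f$ can exceed a convex minorant.

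**Lemma 3.** Let $c\ge1$. Then (i) $1\le J_f(m)\le m$; (ii) $J_f(cm)\le cJ_f(m)$; and (iii) if $f\le g\le cf$, then $J_g(m)\le cJ_f(m)$.

*Proof.* A ratio is at most $1/\lambda$, and it equals 1 at $\lambda=1$. For (ii), raising $\lambda\in[1/(cm),1/m]$ to $1/m$ does not decrease the numerator, and multiplies the denominator by at most $c$. Part (iii) is immediate. ∎

**Conditions on the kernel.** A kernel is *separating* if $f(-t)/f(t)\to0$ as $t\to\infty$. This is the hypothesis of the impossibility theorem of [1]. Every other kernel lies between two positive constants.

Statements about running time need computability conditions. A kernel is *explicit* if, for each fixed $\gamma>0$ and given an integer $m$, the following rationals can be computed in time $\mathrm{poly}(m)$:

- a triple $(a,b,\lambda)$ with $\lambda\ge1/m$ and ratio at least $(1-\gamma)J_f(m)$;
- numbers $a_0<b_0$ with $f(b_0)>mf(a_0)$;
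- the values $f(a),f(b),f(b_0)$, up to a factor $1\pm\gamma$.

A kernel is *invertible* if it is within a constant factor of a kernel $\tilde f$ whose thresholds $\sup\{t:\tilde f(t)\le v\}$, for rational $v>0$, are rational or infinite and computable in polynomial time.

**Communication.** The points are split arbitrarily among $\nu$ machines, which know $f,n,d,\tau$ and share a blackboard. As in [13], writing one input point or one bit costs one unit. The output is determined by the blackboard. A protocol must succeed with probability $2/3$, and its cost is measured in the worst case.

## 3 Lower Bounds

**The idea.** A separating kernel can imitate a linear constraint $h(x)\le0$. For $\omega,\xi>0$, consider the *penalty point* with loss
$$\omega f\big(a_0+(b_0-a_0)h(x)/\xi\big).\tag{1}$$
It costs at most $\omega f(a_0)$ if $h(x)\le0$, and at least $\omega f(b_0)$ if $h(x)\ge\xi$. The quotient of these two costs can be made arbitrarily large.

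We may therefore minimize $\sum_jf(a+(b-a)v_j)$ over a polytope. A Boolean vector $v$ with a $\lambda$ fraction of ones pays, per coordinate, the denominator in Definition 2. The constant vector $(\lambda,\dots,\lambda)$ pays the numerator.

We need polytopes for which these two situations are hard to tell apart. Showing that all feasible points have large support would not suffice, since a kernel may charge almost nothing for tiny coordinates. We show that they are flat. Let $U_w$ be the uniform probability vector of length $w$.

**Theorem 4 (Boolean or flat).** For every $\varepsilon\in(0,1)$ there is a polynomial-time map from Boolean formulas to systems of linear inequalities, with coefficients and right-hand sides in $\{0,\pm1\}$. The number $d$ of variables is at least the length of the formula. Among the variables are blocks $x^1,\dots,x^s$, each of length $w\ge d^{1-\varepsilon}$, which are probability vectors in every solution. Moreover:

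1. If the formula is satisfiable, the system has a solution in $\{0,1\}^d$.
2. Otherwise, every solution satisfies $\frac1s\sum_j\|x^j-U_w\|_1\le\varepsilon$.

**Theorem 5 (Hardness).** Let $f$ be explicit, and let $\varepsilon\in(0,1)$ satisfy $(1-\varepsilon)J_f(\infty)>1$. It is NP-hard to distinguish inputs with $F(x)\le\tau$ for some $x$ from inputs with
$$F(x)>(1-\varepsilon)\,J_f(d^{1-\varepsilon})\,\tau\qquad\text{for all }x.$$

**Theorem 6 (Communication).** There is an absolute constant $c>0$ with the following property. Let $f$ be separating, $1\le m\le d$, and $1\le\alpha\le cJ_f(m)$. Every protocol that finds an $\alpha$-approximation, for two machines holding at most $2^{11d}$ points, has cost $\Omega(2^{d/m}/d)$.

The proofs are in Appendix A.

## 4 Weak Coresets For Monotonic Functions

Here each point may have its own kernel, so $F(x)=\sum_ig_i(p_i\cdot x)$. Definition 1 is the case $g_i(t)=w_if(t+b_i)$. We scale so that $\tau=1$. Fix $m=2^W$ with $W\ge1$ an integer, and let $\Lambda=\lceil\log n\rceil$.

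### 4.1 Ramps

Replacing a kernel by its convex envelope fails: the envelope of $t_+^\theta$ is zero for $\theta<1$. Instead we use several hinge functions, each trusted only over a limited range.

A *ramp* is a pair $(c,\ell)$ of a mass $c>0$ and an increasing affine function $\ell$. The next lemma finds ramps that stay below $O(g)$ when truncated at height $m$, and essentially dominate $g/J$ when truncated at height 1.

**Lemma 7 (Ramps).** Let $g$ be a kernel with $J_g(m)\le J$. From the thresholds $t_l=\sup\{t:g(t)\le2^l\}$, $-\Lambda\le l\le W$, one can compute at most $\Lambda+1$ ramps of total mass at most 2 such that:

1. For every $t$, $\ \sum_{(c,\ell)}c\min\{\ell(t)_+,m\}\le18g(t)$.
2. If $g(t)\le1$ and $0\le z\le\frac1{2m}$, then
$$g(t)\le4J\Big(2^{-\Lambda}+\inf g+4\sum_{(c,\ell)}c\min\{(\ell(t)-z)_+,1\}\Big).$$

Using one ramp per level could lose a factor $\log m$ in part 1. The construction avoids this by merging ramps of equal slope.

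### 4.2 From ramps to coresets

We work with pairs $u=(x,z)\in\mathbb R^{d+1}$. A *soft item* is an affine function of $u$ in which $z$ has coefficient $-1$. A *hard item* is an affine function of $x$. Let $M=288dm$ and $\Delta=M+2(d+1)$, and define
$$\phi(t)=\begin{cases}0&t\le0,\\ t+t^2/2&0\le t\le1,\\ 2t-1/2&t\ge1.\end{cases}$$
This function is convex, and $t_+\le\phi(t)\le2t_+$. For a finite family $R$ of items, consider the program
$$\text{minimize } H_R(u)=Mz+\sum_{h\in R\text{ soft}}\phi(h(u))\quad\text{subject to } z\ge0,\ \ h(u)\le0\ \ (h\in R\text{ hard}).\tag{2}$$
Since $\phi(t)=\min\{\alpha+\alpha^2/2+2\beta:\alpha,\beta\ge0,\ \alpha+\beta\ge t\}$, this is a convex quadratic program. It is bounded below, so it has a minimizer whenever it is feasible. Let $u_R$ be the minimizer of least Euclidean norm.

The variable $z$ limits the number of items that affect the solution. The curvature of $\phi$ makes the solution stable when an item is removed.

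**Lemma 8 (Small basis and stability).** Suppose that (2) is feasible.

1. There is a *basis* $B\subseteq R$ with $|B|\le\Delta$, such that $u_{R'}=u_R$ whenever $B\subseteq R'\subseteq R$, and $h(u_R)\le0$ for all $h\in R\setminus B$.
2. $\displaystyle\sum_{h\in R\text{ soft}}\min\{h(u_{R\setminus h})_+,1\}\le2H_R(u_R)+26(d+1)$.

**Algorithm 1: Ramp-Coreset**

1. For every $i$, compute the thresholds and ramps of $g_i$. If its threshold $t_0$ is finite, add the hard item $p_i\cdot x-t_0$ to $R$.
2. For every ramp $(c,\ell)$ of every $g_i$, independently add $\mathrm{Poisson}(dc)$ copies of the soft item $\ell(p_i\cdot x)-z$ to $R$.
3. Give every item score 1. Repeat the following round until $V=\emptyset$:
   - Draw $6\Delta^2$ items independently, proportionally to their scores. Let $Q$ be the set drawn.
   - Compute $u_Q$ and the *violators* $V=\{h\in R\setminus Q:h(u_Q)>0\}$.
   - If $V$ holds at most a $1/(3\Delta)$ fraction of the total score, double the scores in $V$.
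4. Return $Q$ and the $x$-part $y$ of $u_Q$.

**Theorem 9 (Algorithm).** Suppose that $J_{g_i}(m)\le J$ for all $i$. Algorithm 1 uses $O(dm\log(2nd))$ rounds in expectation. With probability at least $\frac12e^{-18d/m}$, it returns $y$ with $F(y)\le10^4J\tau$.

Consequently, $O(e^{18d/m})$ runs yield an $O(J)$-approximation with probability $2/3$. On $\nu$ machines their cost is $e^{18d/m}\,\mathrm{poly}(d,m,\nu,\log n)$.

**Discussion behind Theorem 9.** At $x^*$, the ramps that exceed height $m$ have mass $O(1/m)$, so the sample misses all of them with probability $e^{-O(d/m)}$. In that event (2) has a small value. Stability transfers this bound from the sampled ramps to all ramps, and Lemma 7 transfers it to $F$. The proofs are in Appendix B.

For an invertible kernel, Lemma 3(iii) lets us work with rational thresholds. The programs (2) are then solvable in polynomial time [25]. Taking $m=\Theta(d/\log d)$ gives a randomized polynomial-time $O(J_f(d/\log d))$-approximation.

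## 5 Example Applications

**Corollary 10 (Dichotomy).** Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and let $f$ be explicit and invertible. Then $f$ has a randomized polynomial-time constant-factor approximation if and only if it is within a constant factor of a convex function. No constant factor below $J_f(\infty)$ is achievable.

*Proof.* If $J_f(\infty)<\infty$, apply Theorem 9. If $1\le\alpha<J_f(\infty)$, then $\alpha<(1-\varepsilon)J_f(d^{1-\varepsilon})$ for small $\varepsilon$ and all large $d$, so Theorem 5 applies. (Its proof shows how to decide satisfiability from an $\alpha$-approximation without evaluating $f$.) ∎

When $J_f(\infty)$ is finite, minimizing the convex envelope loses at most that factor. The convex envelope is therefore an optimal surrogate.

**Corollary 11 (Optimal trade-off).** There is an absolute constant $C$ with the following property. Let $f$ be separating and $(2d)^C\le S\le2^d$. For two machines holding at most $2^{11d}$ points, the best factor achievable at cost $S$ is $\Theta(J_f(d/\log S))$, with absolute constants.

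*Proof.* For the upper bound, use Theorem 9 with a power of two $m\in[60d/\log S,\ 120d/\log S)$. The cost is at most $\sqrt S\,\mathrm{poly}(d)\le S$.

For the lower bound, use Theorem 6 with $m=d/(2\log S)$. If this is less than 1, then $J_f(d/\log S)\le2$ and there is nothing to prove. Lemma 3(ii) compares the gaps in both directions. ∎

**Specific kernels.** In the table, $\theta\in(0,1)$ is rational.

| Kernel | $J_f(m)$ | Polynomial time | NP-hard |
|---|---|---|---|
| $\min\{t_+,1\}+\theta(t-1)_+$ | $m/(1+\theta(m-1))$ | $1/\theta$ | $1/\theta-\varepsilon$ |
| $t_+/\ln(e+t_+)$ | $\Theta(\log 2m)$ | $O(\log d)$ | $\Omega(\log d)$ |
| $t_+^\theta$ | $m^{1-\theta}$ | $O((d/\log d)^{1-\theta})$ | $d^{1-\theta-\varepsilon}$ |
| $1/(1+e^{-t})$ | $m$ | $O(d/\log d)$ | $d^{1-\varepsilon}$ |

In the first three rows, $f$ vanishes on $(-\infty,0]$ and $f(t)/t$ is non-increasing, so we may take $a\ge0$. Put $v=(1-\lambda)a+\lambda b\ge b/m$. The denominator of the ratio is at least $vf(b)/b$, and the numerator is at most $vf(b/m)/(b/m)$. Both bounds are tight at $a=0$, $\lambda=1/m$. Hence $J_f(m)=\sup_{b>0}mf(b/m)/f(b)$.

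For the sigmoid, take $(a,b,\lambda)=(-T,(2m-1)T,1/m)$ with $T$ large. The factor $1/\theta$ in the first row comes from the linear program for the envelope $\theta t_+$.

**Supporting other losses.** A continuous loss that decreases to zero and then increases is a sum of two kernels, one in $t$ and one in $-t$. Theorem 9 therefore also covers robust regression. A regularizer $\|x\|^2/k$ is a sum of $2d$ convex kernels, so it can be included with no dependence on $k$.

## 6 Conclusion

The Jensen gap determines the approximation factor of a monotonic kernel up to constants for communication, and up to replacing $d$ by $d^{1-\varepsilon}$ for polynomial time. Our lower bounds use weights and offsets, and the communication bound uses exponentially many points. It remains open whether the same trade-off holds for $n=\mathrm{poly}(d)$, and whether $J_f(d/\log d)$ is optimal for polynomial time up to a constant.

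## A Proofs of the Lower Bounds

### A.1 Decoding a hash value

Maps $h_1,\dots,h_D$ on a finite set $\Omega$ are *$(K,\delta)$-lossless* if $\mathbb E_\theta|h_\theta(S)|\ge(1-\delta)|S|$ for every $S\subseteq\Omega$ with $|S|\le K$. Here $K$ is an integer and the *seed* $\theta\in[D]$ is uniform.

The next lemma says that a hash value is rarely both popular and ambiguous, whatever the entropy of the source.

**Lemma 12.** Let $(h_\theta)$ be $(K,\delta)$-lossless and $t\le\delta K$. For every random variable $X$ on $\Omega$, whose law does not depend on $\theta$, there are maps $\psi_\theta$ such that
$$\mathbb E_\theta\max_{|L|\le t}\Pr\big[h_\theta(X)\in L,\ \psi_\theta(h_\theta(X))\ne X\big]\le2\delta.$$

*Proof.* Order $\Omega$ by decreasing probability, and let $\psi_\theta$ return the first preimage. The law of $X$ is a mixture of uniform laws on prefixes. For these fixed maps the left side is convex in the law, so it suffices to treat a uniform prefix $S$.

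If $|S|\le K$, the probability of a decoding error is $1-|h_\theta(S)|/|S|$, whose mean is at most $\delta$.

If $|S|>K$, the law is a mixture of uniform laws on sets $S'$ of size $K$. At most $t+K-|h_\theta(S')|$ elements of $S'$ are mapped into any $L$ with $|L|\le t$. The mean of this bound is at most $2\delta K$. ∎

### A.2 Proof of Theorem 4

Fix constants $\eta\in(0,1/2)$ and $\beta\in\mathbb N$, to be chosen at the end. By Theorem 13 we start with a system of Boolean constraints of arity $q=O(\log(1/\eta))$, where $q\ge2$. Either it is satisfiable, or no assignment satisfies more than an $\eta$ fraction of it. Let $N$ be a large upper bound on the numbers of variables and constraints and on the length of the formula. Put
$$k=\lceil\log N\rceil,\qquad r=q+2,\qquad \Sigma=\{0,\dots,t^3-1\},$$
where $t$ is the power of 4 in $[N^{26\beta},4N^{26\beta})$.

**The polytope of a circuit.** Our circuits have wires with values in $\Sigma$. The input wires are the Boolean variables $Y_i$. Every other wire is a specified function, called a gate, of at most two earlier wires.

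The polytope $K_1$ has a probability vector on the joint values of every non-empty set of at most $r$ wires. Its constraints require consistent marginals. They also assign probability zero to values that make an input non-Boolean, or that violate a gate or a Boolean constraint contained in the set. A satisfying assignment gives a 0/1 point of $K_1$.

At any point of $K_1$, events involving at most $r$ wires have well-defined probabilities. The usual rules of probability apply to any step that involves at most $r$ wires in total. For a wire $T$ and an event $\mathcal B$, define
$$P_T(\mathcal B)=\max_{|L|\le t}\Pr[T\in L,\ \mathcal B].$$
This is monotone and subadditive in $\mathcal B$. Suppose that $Z$ is a wire, $\psi$ is a map, and $\mathcal B$ together with $Z=\psi(T)$ implies $\mathcal B'$. Since $|\psi(L)|\le|L|$,
$$P_T(\mathcal B)\le P_T(Z\ne\psi(T))+P_Z(\mathcal B').\tag{3}$$

**The main tree.** Place the inputs, with repetitions if needed, at the leaves of a complete $k$-ary tree of depth $\lceil\log_kN\rceil$. Theorem 14 gives a $(tk^2,k^{-2})$-lossless family $H_\theta:\Sigma^k\to\Sigma$ with $O(k^{10})\le k^{11}$ seeds.

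Choose one seed for each height, forming a vector $\theta$. A node $v$ of height $l$ gets the wire
$$X_v=H_{\theta_l}(\text{wires of its children}),$$
computed by a subcircuit of size $\mathrm{polylog}\,N$. There is one such wire for each prefix $(\theta_1,\dots,\theta_l)$, and it is shared by all extensions of the prefix.

The *gadget* of $v$ consists of its children's wires and all wires of these subcircuits, for *all* values of $\theta_l$. It therefore depends only on $\theta_1,\dots,\theta_{l-1}$. Let $\kappa=\mathrm{polylog}\,N$ be a power of two that exceeds $qk$ and the size of every gadget.

**Tags.** Take a $(t\kappa k^2,1/(\kappa k^2))$-lossless family from $\Sigma^2$ to $\Sigma$, with $\mathrm{polylog}\,N$ seeds. Given at most $\kappa$ wires, pad them to $\kappa$ by repetition and hash them up a binary tree, with one seed per height. The root is their *tag*. Again, seed vectors with a common prefix share the corresponding gates. There are $N^{o(1)}$ seed vectors.

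The two children of a gate do not depend on that gate's seed, so Lemma 12 applies to their joint law. Put $\zeta=(\log\kappa)/k^2$. Applying (3) down a path shows that, for every point of $K_1$ and every tagged wire $Z$, there are maps $\psi$, depending on the seed vector, such that the tag $T$ satisfies
$$\mathbb E\,P_T(Z\ne\psi(T))\le2\zeta/\kappa.\tag{4}$$

**The full circuit.** For all choices of the seeds, we add three kinds of wires to the main tree.

- The *guard* $G_v$ is the tag of the gadget of $v$, with seed vector $\rho$.
- For a Boolean constraint $c$, consider the internal nodes on the paths from the root to its $q$ variables. The wire $T_c$ is the tag of their guards, with a new seed vector $\rho'$.
- The *outputs* are $\mathrm{Ext}_\sigma(T_c)$. Here $\mathrm{Ext}$ is the extractor of Theorem 14 with error $\eta$ and $w_0=\sqrt t$ output values.

There are at most $(kN)^{11}$ vectors $\theta$. The circuit therefore has $N^{12+o(1)}\le N^{13}$ wires, and $K_1$ has at most $t^{4r}=w_0^{8r}$ variables. It can be written down in polynomial time.

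**Flatness.** Suppose that no assignment satisfies more than an $\eta$ fraction of the constraints. Fix a point of $K_1$. Expectations below are over independent uniform seeds.

*Step 1: a guard certifies its node.* By (4), every wire $Z$ of the gadget of $v$ has a decoded value $\hat Z$, which is a function of $G_v$. Let $\mathcal B$ be the event that the decoded values violate some gate of the gadget's subcircuits. It depends only on $G_v$.

If the decoded values violate a particular gate, then one of its at most three wires is decoded wrongly. This implication involves four wires. Summing over the gates gives $\mathbb E\,P_{G_v}(\mathcal B)\le6\zeta$.

Let $\hat{\mathbf X}$ be the tuple of decoded children, and let $l$ be the height of $v$. Outside $\mathcal B$ we have $\hat X_v=H_{\theta_l}(\hat{\mathbf X})$. The tuple $\hat{\mathbf X}$ is a true random variable, being a function of $G_v$, and its law does not depend on $\theta_l$. Also, $t$ values of $G_v$ produce at most $t$ values of $H_{\theta_l}(\hat{\mathbf X})$. Lemma 12 therefore gives maps $\Gamma_v$, depending only on $\theta$ and $\rho$, with
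$$\mathbb E\,P_{G_v}\big(\Gamma_v(H_{\theta_l}(\hat{\mathbf X}))\ne\hat{\mathbf X}\big)\le2/k^2.$$
Let $u$ be a child of $v$. Adding the errors (4) for $X_v$ and $X_u$, we obtain
$$\mathbb E\,P_{G_v}\big(X_u\ne\Gamma_v(X_v)_u\big)=O(\zeta).\tag{5}$$

*Step 2: one tag certifies whole paths.* Let $(v,u)$ be an edge on a path of $c$. Apply (3) to the wires $T_c,G_v,X_v,X_u$. By (4) and (5),
$$\mathbb E\,P_{T_c}\big(X_u\ne\Gamma_v(X_v)_u\big)=O(\zeta).$$

*Step 3: the root determines an assignment.* Let $X_0$ be the root wire. Applying the maps $\Gamma_v$ downwards defines values $y_i(X_0)$ at the leaves. We use one fixed leaf for each variable and replace non-Boolean values by 0. This assignment does not depend on $c$ or $\rho'$.

Induct down a path, using the wires $T_c,X_0,X_v,X_u$ at each step. For every variable $Y_i$ of $c$, this gives
$$\mathbb E\,P_{T_c}(Y_i\ne y_i(X_0))=O(k\zeta)=o(1).$$
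The $q$ input wires of $c$ satisfy $c$ with probability 1. Considering them together with $T_c$ and $X_0$, which makes $r$ wires, we get
$$P_{T_c}(\text{true})\le\Pr[y(X_0)\text{ satisfies }c]+\sum_{i\in c}P_{T_c}(Y_i\ne y_i(X_0)).$$
The law of $X_0$ does not depend on $c$. Averaging also over $c$ therefore gives $\mathbb E\,P_{T_c}(\text{true})\le\eta+o(1)$.

*Step 4: extraction.* The quantity $P_{T_c}(\text{true})$ is the mass of the $t$ likeliest values of $T_c$. Every other value has probability at most $1/t$. Moving at most this mass produces a law with no probability above $1/t$. By Theorem 14, the mean $\ell_1$ distance of an output from $U_{w_0}$ is at most $2(\eta+o(1))+2\eta\le5\eta$.

**Enlarging the blocks.** The blocks of $K_1$ are the laws of its $s_0\le N^{13}$ outputs. Write $K_1=\{u\ge0:Au=e\}$.

A point of $K_{i+1}$ consists of a point of $K_i$ and, for each of its blocks $x^j$ and each coordinate $z$, a vector
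$$u_{j,z}\ge0\quad\text{with}\quad Au_{j,z}=x^j(z)\,e.$$
Thus $u_{j,z}=0$ if $x^j(z)=0$, and otherwise $u_{j,z}/x^j(z)\in K_1$. The new blocks are indexed by pairs $(j,j')$. Entry $(z,z')$ of such a block is entry $z'$ of block $j'$ of $u_{j,z}$.

A 0/1 point of $K_1$ gives a 0/1 point of every $K_i$. In the unsatisfiable case, the triangle inequality shows that each stage adds at most $5\eta$ to the mean distance from uniform.

The blocks of $K_\beta$ have length $w=w_0^\beta$. Since $s_0^\beta\le w_0$, the number of variables is
$$d\le w_0^{8r}\sum_{i<\beta}(s_0w_0)^i\le w_0^{\beta+8r+1}.$$
Take $\beta=\lceil(8r+1)/\varepsilon\rceil$, so that $w\ge d^{1-\varepsilon}$. Since $r=O(\log(1/\eta))$, a small enough $\eta$ gives $5\beta\eta\le\varepsilon$. ∎

### A.3 Proof of Theorem 5

Fix a rational $\gamma\in(0,\varepsilon/6]$, and apply Theorem 4 with parameter $\gamma^2/4$. We may assume that $d$ is large. We may also assume that the system is feasible, since linear programming detects infeasibility.

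Let $m=\lceil d^{1-\varepsilon}\rceil$ and $J=J_f(m)$. Then $(1-\varepsilon)J\ge1$. Compute a triple $(a,b,\lambda)$ with $\lambda\ge1/m$ and ratio at least $(1-\gamma)J$. Write $E=(1-\lambda)f(a)+\lambda f(b)$.

We have $1/\lambda\ge(1-\gamma)J\ge1+2\gamma$ and $\lambda w\to\infty$. Hence $L=\lceil(1+\gamma)\lambda w\rceil$ satisfies $L\le(1+2\gamma)\lambda w\le w$.

For each block $j$ and each $i\in\mathbb Z_w$, let $v_{j,i}=\sum_{l=1}^Lx^j(i+l)$, and create a point with loss
$$\tfrac1{sw}f\big(a+(b-a)v_{j,i}\big).$$
For each of the $n'$ inequalities of the system, add a penalty point (1) with
$$\xi=2^{-d^2},\qquad\omega f(b_0)\in[4mE,8mE],\qquad f(b_0)>(8mn'/\gamma)f(a_0).$$
Choose a rational $\tau\in[(1+3\gamma)E,(1+4\gamma)E]$. All of this takes polynomial time because $f$ is explicit.

*Satisfiable case.* At a 0/1 solution, an $L/w$ fraction of the $v_{j,i}$ equal 1 and the rest equal 0. The loss is at most $(1+2\gamma)E+\gamma E\le\tau$.

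*Unsatisfiable case.* If $x$ violates an inequality by $\xi$ or more, then $F(x)\ge4mE>J\tau$.

Otherwise Theorem 16 places $x$ within $\ell_1$ distance $o(1)$ of a solution, so $\frac1s\sum_j\|x^j-U_w\|_1\le\gamma^2/2$. The mean of $|v_{j,i}-L/w|$ is then at most $(L/w)\gamma^2/2$. On the other hand, $L/w-\lambda\ge(L/w)\gamma/2$. By Markov's inequality, at least a $1-\gamma$ fraction of the $v_{j,i}$ are at least $\lambda$. Hence
$$F(x)\ge(1-\gamma)^2JE>(1-6\gamma)J\tau\ge(1-\varepsilon)J\tau.$$

This proves the theorem. The argument also shows that a vector with $F(x)\le(1-\varepsilon)J\tau$ violates every inequality by less than $\xi$, and has more than a $\gamma$ fraction of its $v_{j,i}$ below $\lambda$. These two conditions can be checked in polynomial time, and together they certify satisfiability. ∎

### A.4 Proof of Theorem 6

Choose $(a,b,\lambda)$ with $\lambda\ge1/m$ and ratio greater than $J_f(m)/2$. Let $E$ be its denominator. Put
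$$c_0=2^{-198},\qquad q=\lfloor1/(2\lambda)\rfloor.$$
If $q<1/c_0$, then $J_f(m)<2/\lambda$ is bounded by an absolute constant, and the theorem is vacuous for small $c$. Otherwise let
$$s=\lfloor d/q\rfloor\ge d/m,\qquad t=\lfloor c_0q\rfloor\ge c_0q/2,\qquad N=2^s.$$
We use $sq$ of the $d$ coordinates, arranged in $s$ blocks of length $q$.

**A lossless family.** Choose $h_1,\dots,h_s:[N]\to[q]$ at random. Fix a set of $k\le64t$ elements and reveal their $ks$ hash values one at a time. Each value repeats an earlier value of the same map with conditional probability at most $k/q\le2^{-192}$. So the probability of at least $ks/64$ repeats is at most $2^{ks}2^{-3ks}$.

The union bound over all such sets is at most $\sum_{k=1}^{64t}2^{-ks}<1$. Hence a $(64t,1/64)$-lossless family exists. For $i\in[N]$, let $v_i$ be the Boolean vector whose block $\theta$ has a single 1, in position $h_\theta(i)$.

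**Flatness.** Let $A,B\subseteq[N]$ be disjoint and non-empty. Suppose that $x$ is within $\ell_1$ distance $s/64$ both of some $x^A\in\mathrm{conv}\{v_i:i\in A\}$ and of some $x^B\in\mathrm{conv}\{v_i:i\in B\}$. We claim that at least $st/2$ coordinates of $x$ are at least $\lambda$.

The two convex combinations are distributions on $A$ and on $B$. Apply Lemma 12 to their equal mixture, and let $\epsilon_\theta$ be the maximum appearing there.

For each hash value, the decoded element lies in at most one of $A$ and $B$. So in block $\theta$, any $t$ coordinates of $\min\{x^A,x^B\}$ sum to at most $2\epsilon_\theta$. Define
$$e_\theta=2\epsilon_\theta+\|x_\theta-x^A_\theta\|_1+\|x_\theta-x^B_\theta\|_1.$$
Its mean is at most $6/64$, so at least half the blocks have $e_\theta\le1/4$.

In such a block, let $L$ index the $t$ largest coordinates of $x$. The mass of $x^A_\theta$ on $L$ is at most $e_\theta$. Hence the coordinates of $x_\theta$ outside $L$ sum to at least $1-2e_\theta\ge1/2$. One of them is at least $1/(2q)\ge\lambda$, and then so are all coordinates in $L$. This proves the claim.

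**The reduction.** The machines receive sets $A,B\subseteq[N]$, which we may assume non-empty. Let $\tau=5sqE$.

The first machine creates the $sq$ points with losses $f(a+(b-a)x_j)$. For each $u\in\{-200,\dots,200\}^{sq}$, it also creates a penalty point (1), with $\xi=1$, for
$$h_u(x)=u\cdot x-\max_{i\in A}u\cdot v_i.$$
The second machine creates the corresponding penalty points for $B$. Choose $\omega,a_0,b_0$ so that all satisfied penalties together cost at most $sqE$, and any violation by 1 costs more than $\alpha\tau$.

There are at most $2^{11d}$ points. They come from a fixed set of size $2^{O(d)}$, so each can be sent with $O(d)$ bits.

If $i\in A\cap B$, then $\lambda\le1/q\le4\lambda$ gives $F(v_i)\le4sqE+sqE=\tau$.

Now let $A$ and $B$ be disjoint, and suppose that each machine has loss at most $\alpha\tau$ at $x$. Let $\varrho$ be the $\ell_1$ distance from $x$ to the first convex hull. By duality, some $u^*\in[-1,1]^{sq}$ satisfies $u^*\cdot(x-v_i)\ge\varrho$ for all $i\in A$. Round $200u^*$ to the nearest integer vector $u$. Since $\|x-v_i\|_1\le\varrho+2s$,
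$$1>h_u(x)\ge200\varrho-(\varrho+2s)/2.$$
Thus $\varrho\le s/64$, and the same holds for $B$. By the claim, the first machine's loss exceeds
$$\frac{st}2\cdot\frac{J_f(m)E}2\ge\frac{c_0}{40}J_f(m)\,\tau.$$
For $c\le c_0/40$ this is a contradiction.

The machines can therefore decide disjointness by running the protocol and announcing whether their losses at its output are at most $\alpha\tau$. By Theorem 15, the cost is $\Omega(N/d)=\Omega(2^{d/m}/d)$. ∎

## B Proofs for the Algorithm

### B.1 Proof of Lemma 7

A finite threshold satisfies $g(t_l)=2^l$, so the finite thresholds are strictly increasing. When $t_{l-1}$ and $t_l$ are finite, put $s_l=2^l/(t_l-t_{l-1})$.

Let $I$ be the set of integers $i\in[-\Lambda,0]$ for which $t_i$ and $t_{i+W}$ are finite. For $i\in I$, let $\sigma_i$ be the largest power of two that is at most $\min_{i<l\le i+W}s_l$.

Divide the integers into blocks of $W$ consecutive values. Two elements of $I$ belong to the same *class* if they lie in the same block and have the same $\sigma_i$. A class with slope $\sigma$, least element $\alpha$ and greatest element $\beta$ gives the ramp
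$$c=2^\beta,\qquad\ell(t)=\sigma(t-t_\alpha)/c.$$
Different classes have different $\beta$, so the total mass is at most 2. Since $\beta<\alpha+W$,
$$\sigma\le s_l\qquad\text{for }\alpha<l\le\beta+W.\tag{6}$$

**Part 1.** If $g(t)=0$, every term vanishes. Otherwise choose $k$ with $2^{k-1}<g(t)\le2^k$. Classes with $\alpha\ge k$ contribute nothing. Classes with $\beta+W<k$ contribute at most $\sum2^{\beta+W}\le2^k$.

Each remaining class has $\alpha<k\le\beta+W$, and contributes at most
$$\sigma(t_k-t_\alpha)=\sum_{\alpha<l\le k}\sigma(t_l-t_{l-1}).$$
Its block meets $[k-W,k-1]$, so these classes lie in at most two blocks.

Fix $l$. By (6), the slopes that multiply $t_l-t_{l-1}$ are powers of two bounded by $s_l$, and each occurs at most twice. Their sum is at most $4s_l$. The remaining classes thus contribute at most $4\sum_{l\le k}2^l=8\cdot2^k$. The total is at most $9\cdot2^k<18g(t)$.

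**Part 2.** Assume $g(t)>0$, and choose the integer $i$ with
$$2^{i+1}J<g(t)\le2^{i+2}J.$$
Then $i<0$. We must show that the expression in parentheses is at least $2^i$. This is clear if $i<-\Lambda$. It is also clear if $t_i=-\infty$, since then $\inf g\ge2^i$.

Otherwise $t_i$ is finite and less than $t$. We claim that
$$t_l-t_i<2^{l-i}(t-t_i)\qquad\text{for }i<l\le i+W.$$
If this fails for some $l$, then $b=t_i+2^{l-i}(t-t_i)$ satisfies $g(b)\le2^l$. With $\lambda=2^{i-l}\ge1/m$ we have $t=(1-\lambda)t_i+\lambda b$. Hence $g(t)\le J(2^i+2^i)$, a contradiction.

The claim gives $i\in I$ and $s_l>2^i/(t-t_i)$ for these $l$. Therefore $\sigma_i(t-t_i)>2^{i-1}$.

The ramp of the class of $i$ has $c\,\ell(t)>2^{i-1}$ and $2^i\le c\le2^{i+W-1}$. So $\ell(t)>1/m\ge2z$, and
$$c\min\{\ell(t)-z,1\}\ge\min\{c\,\ell(t)/2,\ c\}\ge2^{i-2}.\qquad∎$$

### B.2 Proof of Lemma 8

Write $u=u_R$, and let item $h_j$ have gradient $a_j$. The constraints are linear, so there are KKT multipliers with
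$$(M-\mu)e_z+\sum_j\lambda_ja_j=0.$$
Here $e_z$ is the unit vector of $z$, and $\lambda_j\in\partial\phi(h_j(u))$ for soft items. The multiplier $\mu$ of $z\ge0$ and the multipliers of the hard items are non-negative and satisfy complementary slackness.

If $h_j(u)=0$, then $\lambda_j$ ranges over $[0,1]$ for a soft item and over $[0,\infty)$ for a hard one. Fix $\mu$ and choose a vertex of the polyhedron of valid multipliers. At a vertex, at most $d+1$ of these multipliers lie strictly inside their intervals.

Let $T$ be the soft items with $\lambda_j\ge1$, and let $T'$ be all other items with $\lambda_j>0$. Then $|T'|\le d+1$. The $z$-coordinate of the KKT equation gives $|T|\le M$. The remaining items form a set $Z$, and they satisfy $h_j(u)\le0$.

**Part 1.** Let $C$ be the set of minimizers of the program on $T\cup T'$. The same multipliers show that $u\in C$. For $T\cup T'\subseteq R'\subseteq R$, the minimizers for $R'$ are therefore the points of $C$ that satisfy $h_j\le0$ for all $j\in R'\cap Z$.

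The convex set $\{v\in C:\|v\|<\|u\|\}$ has no point in common with all the halfspaces $\{h_j\le0\}$, $j\in Z$. These halfspaces all contain $u$. By Helly's theorem, a subfamily $T''$ of at most $d+1$ of them already excludes that convex set. Take $B=T\cup T'\cup T''$.

**Part 2.** By Part 1, items outside $B$ contribute zero. Items in $T'\cup T''$ contribute at most $2(d+1)$ in total. An item of $T$ with $h_j(u)>1/2$ contributes at most $2h_j(u)$.

Let $T_0$ be the rest of $T$. Its items have $0\le h_j(u)\le1/2$ and $\lambda_j=1+h_j(u)$. For $j\in T_0$, put
$$\delta_j=\min\{(h_j(u_{R\setminus j})-h_j(u))_+,\ 1/2\}.$$
Item $j$ contributes at most $h_j(u)+2\delta_j$. Since $\sum_{j\in T}h_j(u)\le H_R(u)$, it remains to prove that $\sum_{j\in T_0}\delta_j\le12(d+1)$.

Suppose that $\delta_j>0$. Choose $u+v$ on the segment from $u$ to $u_{R\setminus j}$ with $a_j\cdot v=\delta_j$. This point is feasible, and convexity gives $H_{R\setminus j}(u+v)\le H_{R\setminus j}(u)$. For $k\in T_0$, define
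$$D_k(t)=\phi(h_k(u)+t)-\phi(h_k(u))-\lambda_kt.$$
Every term of $H_R$ lies above its linearization at $u$, and $\phi$ is 2-Lipschitz. The KKT equation therefore gives
$$\sum_{k\in T_0}D_k(a_k\cdot v)\le H_R(u+v)-H_R(u)\le2\delta_j\le1.$$

The function $D_k$ is convex with minimum $D_k(0)=0$. From the formula for $\phi$, we have $|D_k'(t)|\ge\min\{|t|,1/2\}$ wherever the derivative exists. Thus $D_k(t)\ge t^2/2$ for $|t|\le1/2$, and $D_k(t)\ge|t|/2-1/8$ otherwise. In particular, $D_k(t)\le1$ forces $|t|\le9/4$, and on that range $D_k(t)\ge t^2/6$.

Let $A=\sum_{k\in T_0}a_ka_k^\top$, with pseudoinverse $A^+$. We have shown that $v^\top Av\le12\delta_j$. By Cauchy–Schwarz,
$$\delta_j^2\le(a_j^\top A^+a_j)(v^\top Av),\qquad\text{so}\qquad\delta_j\le12\,a_j^\top A^+a_j.$$
The numbers $a_j^\top A^+a_j$ sum to $\operatorname{rank}A\le d+1$. ∎

### B.3 Proof of Theorem 9

The point $(x^*,0)$ satisfies all hard items, so every program that we meet is feasible.

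**Step 3 computes $u_R$.** Adding items with $h(u_Q)\le0$ does not change $u_Q$. Hence $u_Q=u_R$ when the loop ends.

To bound the number of rounds, imagine one more independent draw after the $6\Delta^2$ draws of a round. A draw that violates the set of all other draws must occur only once, and by Lemma 8(1) it must belong to the basis of the whole sample. By symmetry, the extra draw is a violator with probability at most $\Delta/(6\Delta^2+1)$. This probability is the expected share of the score held by $V$. By Markov's inequality, a round ends the loop or doubles scores with probability at least $1/2$.

Let $B$ be a basis of $R$. Every non-empty $V$ meets $B$. Otherwise $u_Q=u_{Q\cup B}=u_R$, and no item outside $B$ is positive at $u_R$. After $T$ doublings, therefore,
$$2^{T/\Delta}\le|R|\big(1+\tfrac1{3\Delta}\big)^T,$$
so $T\le3\Delta\ln|R|$. Since $\mathbb E|R|\le n+2dn$, the expected number of rounds is $O(dm\log(2nd))$.

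**Quality.** Write $\ell(x)$ for $\ell(p_i\cdot x)$ when the ramp belongs to point $i$. By Lemma 7(1),
$$\sum_{\text{all ramps}}c\min\{\ell(x^*)_+,m\}\le18.$$
Call a ramp *bad* if $\ell(x^*)>m$, and *good* otherwise. The bad ramps have mass at most $18/m$. With probability at least $e^{-18d/m}$, none of them is sampled.

Condition on this event. The counts of the good ramps are still independent Poisson variables, and
$$\mathbb E\,H_R(u_R)\le\mathbb E\,H_R(x^*,0)\le36d.$$

A Poisson variable $\Pi$ with mean $\mu$ satisfies $\mu\,\mathbb E\psi(\Pi)=\mathbb E[\Pi\,\psi(\Pi-1)]$ for bounded $\psi$. Apply this to each good ramp, and write $u_R=(y,z)$. By Lemma 8(2),
$$d\,\mathbb E\sum_{\text{good}}c\min\{(\ell(y)-z)_+,1\}=\mathbb E\sum_{h\in R\text{ soft}}\min\{h(u_{R\setminus h})_+,1\}\le72d+26(d+1)\le124d.$$

By Markov's inequality, with conditional probability at least $1/2$, both $H_R(u_R)\le144d$ and the sum over good ramps is at most 496. The first bound gives $z\le144d/M=1/(2m)$. The hard items give $g_i(p_i\cdot y)\le1$ for every $i$.

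We can now sum Lemma 7(2) over the points. The bad ramps have mass at most 9, and $\sum_i\inf g_i\le F(x^*)\le1$. Hence
$$F(y)\le4J\big(1+1+4(496+9)\big)<10^4J.$$

**Repetition and communication.** To compare runs, round each $g_i(p_i\cdot y)$ up to a power of two in $[2^{-\Lambda},1]$. The rounded loss lies between $F(y)$ and $2F(y)+1$. It is computed from the thresholds, and each machine reports its part with $O(\log 2n)$ bits. The best of $O(e^{18d/m})$ runs is thus an $O(J)$-approximation with probability $5/6$.

Each machine generates and keeps its own items. In a round, the machines announce their total scores, write the sampled items, and announce the total scores of their violators. An item is specified by an input point and the index of a ramp. The scores are integers with $O(\Delta\log|R|)$ bits.

The expected total cost is therefore $e^{18d/m}\,\mathrm{poly}(d,m,\nu,\log n)$. Stopping at six times this bound makes it a worst-case bound and leaves success probability at least $2/3$. ∎

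## C Known results

**Theorem 13 (PCP theorem [20], with independent repetition).** For every $\eta\in(0,1/2)$ there is a polynomial-time map from Boolean formulas to systems of Boolean constraints of arity $O(\log(1/\eta))$. Satisfiable formulas give satisfiable systems. For an unsatisfiable formula, no assignment satisfies more than an $\eta$ fraction of the constraints.

**Theorem 14 (Guruswami, Umans and Vadhan [22]).** The following families exist and can be evaluated in time $\mathrm{poly}(l,\log(1/\delta))$.

1. For $2\le K\le2^l$ and $\delta\in(0,1)$, there is a $(K,\delta)$-lossless family on $\{0,1\}^l$ with $D=O((l\log K/\delta)^2)$ seeds and at most $D^2K^2$ values.
2. For a power of four $t\le2^l$ and $\delta\in(0,1)$, there are $\mathrm{poly}(l/\delta)$ maps $\mathrm{Ext}_\sigma:\{0,1\}^l\to[\sqrt t]$ forming a strong extractor. That is, if no value of $X$ has probability above $1/t$, then the total variation distance of $\mathrm{Ext}_\sigma(X)$ from uniform has mean at most $\delta$ over $\sigma$.

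**Theorem 15 (Set disjointness [23]).** Deciding, with error probability at most $1/3$, whether two subsets of $[N]$ held by different machines intersect requires $\Omega(N)$ bits of communication.

**Theorem 16 (Sensitivity of linear systems; see [24, Theorem 10.5]).** Let $Ax\le e$ be a feasible system in $d$ variables, where $A$ has entries in $\{0,\pm1\}$. If $Ax'\le e+\xi\mathbf 1$ with $\xi\ge0$, then $x'$ is within $\ell_\infty$ distance $d\cdot d!\cdot\xi$ of a solution.
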